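# Does Ambiguity Still Equalize When Data Are Noisy? A Nash-Product Penalty in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clean data, Wasserstein distributionally robust optimization (DRO) charges a decision a multiple of its dual norm, and so favors even allocations. This paper determines the corresponding charge in the noisy-data model of Hsieh and Gan, whose ambiguity set is the inverse image of a Wasserstein ball under a known noise kernel. For any concave utility with kinks, and independent noise coordinates such as uniform or Laplace ones, we find the small-radius charge with its sharp constant. It is a fractional power of the radius, and it grows with the *product* of the shares, the quantity that proportional fairness maximizes. We deduce the exact convergence rate of the robust value, and we show that under small uniform noise the equal split bears a much larger charge than nearby allocations. Finally, in a symmetric allocation model, ambiguity lowers expected inequality in the Lorenz order when the data are clean and raises it when they are noisy.

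## 1 Introduction

Consider a planner who assigns shares $w=(w_1,\dots,w_n)$ of a resource to $n$ users with random productivities $X\sim\mathbb F$. The planner values total output through a concave utility $U$ and would like to maximize $\mathbb E^{\mathbb F}[U(\langle w,X\rangle)]$. Since $\mathbb F$ is unknown, DRO replaces this expectation by its worst case over an ambiguity set. The difference between the two is a penalty on $w$, and the shape of the penalty determines which allocations robustness favors.

For clean data the penalty is well understood. An order-1 Wasserstein ball of radius $\varepsilon$ on $\mathbb R^n$ charges $\varepsilon\,\mathrm{Lip}(U)\|w\|_*$; see Mohajerin Esfahani and Kuhn (2018). Small-radius expansions for general objectives are given by Bartl et al. (2021) and Gao et al. (2024), and higher-order ones by Sauldubois (2026). A symmetric norm is smaller on more even allocations, so ambiguity acts as an equalizing force, and Pflug et al. (2012) obtain the equal split in the limit of a large radius. Liu and Liu (2026) contrast this effect with the concentration caused by dependence uncertainty.

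Often only $X^\star=X+E$ is observed, with noise $E$ of known law; see Farokhi (2023) and Van Parys (2024). Hsieh and Gan (2025) admit every latent distribution whose noisy version lies in a Wasserstein ball around the data. They prove consistency, without a rate, and report experiments in which a larger radius gives a more equal allocation. We ask what penalty their ambiguity set imposes, and whether that penalty still equalizes.

The penalty turns out to have a different form. If $E_i$ is uniform on $[-\sigma_i,\sigma_i]$ and $U(t)=\min\{t,\tau\}$, then for almost every $w$ it is asymptotic to
$$
\kappa_n\,p_w(\tau)^{\frac n{n+2}}\Big(\varepsilon\,\|w\|_*\prod_{i=1}^n\sigma_iw_i\Big)^{\frac2{n+2}},
$$
where $p_w$ is the density of $\langle w,X\rangle$ and $\kappa_n$ is a constant that tends to $\pi^2/6$. The reason is that spreading the resource adds up many independent errors, and their sum has a smoother law than any one of them. A smoother error hides larger rearrangements of latent mass near the kink of $U$. The Nash product $\prod_iw_i$ measures this effect.

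The closest results we know come from statistical deconvolution. Rousseau and Scricciolo (2024, Theorem 3.1) bound the Wasserstein distance between latent laws through one-dimensional projections, and a product of the coordinates of the projection direction already appears in their bound. Theirs is an upper bound, with unspecified constants and logarithmic factors, and it excludes uniform noise. Ranking decisions requires matching upper and lower bounds with the same constant. Fractional powers of the radius also occur with clean data for discontinuous criteria such as value-at-risk (Liu et al., 2026), whereas our objective is Lipschitz.

Our proofs borrow several classical devices: localized perturbations for deconvolution lower bounds (Fan, 1991), left and right inversion formulas for uniform noise (van Es, 2011), and derivative inequalities under a one-sided constraint, in the tradition of Hörmander (1954).

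### 1.1 Contributions of the Paper

We establish that $(i)$ the penalty has an exact expansion, valid for every concave utility, which also gives the convergence rate of the robust value and identifies the optimal decisions that the model selects; $(ii)$ under uniform noise, the expansion can fail on a null set of decisions, and at the equal split the penalty is larger by a factor that is unbounded as the noise shrinks; and $(iii)$ the average displacement of the robust allocation has an explicit leading term, whose effect on inequality can be opposite to the effect with clean data.

*Paper Organization.* Section 2 describes the model. Section 3 gives the expansion and its consequences for optimal values. Section 4 treats optimal allocations, Section 5 exhibits the reversal, and Section 6 concludes. Proofs are collected in Appendix A.

### 1.2 Notations

We write $\mathbb R^n_{++}$ for the vectors with positive entries, $\mathbf 1$ for the vector of ones, and $t_+=\max\{t,0\}$. The probability measures on a set $S$ form $\mathcal M(S)$, and $*$ denotes convolution. The transport cost $\|\cdot\|$ is any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$; Hsieh and Gan use $\ell_1$. The associated order-1 Wasserstein metric is $d$. Derivatives of nonsmooth objects are distributional, and the constant $C$ may change from line to line.

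## 2 Preliminaries

### 2.1 Noisy Data

Let $n\ge2$, and let $\mathfrak X\subset\mathbb R^n$ be a compact box with nonempty interior. The latent distribution $\mathbb F\in\mathcal M(\mathfrak X)$ has a density $f$ that is continuous on $\mathfrak X$. For $w\in\mathbb R^n_{++}$, let $p_w(t)$ be the density of $\langle w,X\rangle$ obtained by integrating $f$ over the hyperplane $\{\langle w,x\rangle=t\}$. This hyperplane meets $\partial\mathfrak X$ in a set of surface measure zero, so $p_w(t)$ is jointly continuous in $(w,t)$.

The noise $E$ is independent of $X$ and has independent coordinates. Each coordinate has an *order* $m_i$ and a *scale* $\sigma_i>0$, and is of one of two types.

- For $i$ in a possibly empty set $B$, $E_i$ is uniform on $[-\sigma_i,\sigma_i]$, and $m_i=1$.
- For $i\notin B$, the law of $E_i$ solves $P_i(d/dt)\,\mathbb F_{E_i}=\delta_0$, where $P_i$ is a real polynomial of degree $m_i\ge0$ with leading coefficient $\pm\sigma_i^{m_i}$.

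The second type includes Laplace noise, with $P_i(s)=1-\sigma_i^2s^2$; gamma noise of integer shape, with $P_i(s)=(1+\sigma_is)^{m_i}$; and noiseless coordinates, with $P_i=1$. Both types have finite moments of all orders. We assume that some coordinate is noisy, and set
$$
m:=\sum_{i=1}^nm_i\ge1,\qquad \gamma:=\frac2{m+2},\qquad \Pi(w):=\prod_{i=1}^n(\sigma_iw_i)^{m_i}.
$$

### 2.2 DRO Problem with Noisy Data

Write $T_{\mathbb O}\mathbb G:=\mathbb G*\mathbb F_E$ and $\mathbb F^\star:=T_{\mathbb O}\mathbb F$. The ambiguity set of Hsieh and Gan (2025) with center $\nu$ is
$$
\mathcal B_{\varepsilon,\mathbb O}(\nu):=\{\mathbb G\in\mathcal M(\mathfrak X):d(T_{\mathbb O}\mathbb G,\nu)\le\varepsilon\}.
$$
We let $\varepsilon\to0$, possibly along a sequence, with centers $\nu_\varepsilon$ satisfying
$$
d(\nu_\varepsilon,\mathbb F^\star)=o(\varepsilon).\tag{1}
$$
This covers $\nu_\varepsilon=\mathbb F^\star$ and, as Remark 3.2 explains, the noisy empirical distribution. For a concave $U:\mathbb R\to\mathbb R$, define
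$$
V(w):=\mathbb E^{\mathbb F}[U(\langle w,X\rangle)],\qquad V_\varepsilon(w):=\inf_{\mathbb G\in\mathcal B_{\varepsilon,\mathbb O}(\nu_\varepsilon)}\mathbb E^{\mathbb G}[U(\langle w,X\rangle)].
$$
The *ambiguity penalty* is $\rho_\varepsilon:=V-V_\varepsilon$.

**Problem 2.1** (Noisy-Data DRO with Unit Costs). For a compact set $\mathcal W\subset\mathbb R^n$ and known unit costs $c\in\mathbb R^n$, consider the robust problem and its stochastic counterpart,
$$
g^*_{\rm noise}(\varepsilon;c):=\max_{w\in\mathcal W}\{V_\varepsilon(w)-\langle c,w\rangle\},\qquad g^*_{SO}(c):=\max_{w\in\mathcal W}\{V(w)-\langle c,w\rangle\}.
$$

Hsieh and Gan study $c=0$. Up to normalization and a term that does not depend on $\varepsilon$, their price of ambiguity is $g^*_{SO}-g^*_{\rm noise}$.

**Remark 2.1.** We work from the definition of the ambiguity set and do not use the convex program in Lemma 4.1 of Hsieh and Gan (2025). Its derivation retains only some of the couplings, and it is not equivalent to Problem 2.1 at small radii. Indeed, if $\varepsilon<\min_y\mathbb E\|E-y\|$, sending its multiplier to infinity shows that its value is $+\infty$. Problem 2.1 has a finite value whenever $\varepsilon\ge d(\nu_\varepsilon,\mathbb F^\star)$.

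### 2.3 Kinks and Resonance

Let $a_\tau:=U'(\tau-)-U'(\tau+)$, and let $\mathcal K:=\{\tau:a_\tau>0\}$ be the countable set of kinks of $U$. Let $\Lambda$ be the lattice of vectors $z$ with $z_i\in2\sigma_i\mathbb Z$ for $i\in B$ and $z_i=0$ for $i\notin B$.

**Definition 2.1** (Nonresonant Decision). A decision $w\in\mathbb R^n_{++}$ is *nonresonant* if $\langle w,z\rangle\ne\tau-\tau'$ for all $z\in\Lambda\setminus\{0\}$ and all $\tau,\tau'\in\mathcal K$, including $\tau=\tau'$.

Resonant decisions lie in countably many hyperplanes. If no coordinate is uniform, there are none.

## 3 The Ambiguity Penalty under Noise

This section identifies the constant in the expansion, states the expansion, and draws its consequences for optimal values.

### 3.1 A One-Sided Interpolation Constant

Define
$$
\kappa_m:=\sup\big\{\phi^{(m-1)}(0):\ \phi\in C_c^\infty(\mathbb R),\ \phi^{(m+1)}\ge-1,\ \|\phi\|_{L^1}\le1\big\}.\tag{2}
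$$
The integral constraint will represent the transport budget. The one-sided constraint expresses that the adversary cannot remove more mass than is present.

**Lemma 3.1** (Local Interpolation). *We have $0<\kappa_m<\infty$. For every $\eta>0$ there is $r>0$ with the following property. Let $t\in\mathbb R$, $\delta>0$ and $p\ge0$. Suppose that on $(t-r\delta,t+r\delta)$ the function $H$ is integrable, $v=H^{(m-1)}$ is continuous, and $v''\ge-p$. Then*
$$
v(t)\le(1-\gamma)\kappa_m\,p\,\delta^2+(\gamma\kappa_m+\eta)\,\delta^{-m}\int_{t-r\delta}^{t+r\delta}|H|.
$$

*Proof.* See Appendix A.1. ∎

**Proposition 3.1** (Limit of the Constant). *As $m\to\infty$, $\kappa_m\to\pi^2/6$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Exact Expansion of the Penalty

For $w\in\mathbb R^n_{++}$, put
$$
A(w):=\sum_{\tau\in\mathcal K}a_\tau^{1+2/m}p_w(\tau),\qquad R(w):=\kappa_m\,A(w)^{1-\gamma}\big(\|w\|_*\,\Pi(w)\big)^{\gamma}.\tag{3}
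$$
Both functions are finite and continuous, because the $a_\tau$ are summable over bounded intervals.

**Theorem 3.1** (Nash-Product Penalty). *The following statements hold as $\varepsilon\to0$.*

$(i)$ *On each compact subset of $\mathbb R^n_{++}$, we have $0\le\rho_\varepsilon\le C\varepsilon^\gamma$ for all small $\varepsilon$.*

$(ii)$ *If $w_\varepsilon\to w\in\mathbb R^n_{++}$, then $\liminf\varepsilon^{-\gamma}\rho_\varepsilon(w_\varepsilon)\ge R(w)$.*

$(iii)$ *If in addition $w$ is nonresonant, then $\lim\varepsilon^{-\gamma}\rho_\varepsilon(w_\varepsilon)=R(w)$.*

*Proof.* See Appendix A.1. ∎

**Remark 3.1** (Shadow Price of Robustness). Only the kinks of $U$ contribute to the leading term; if $U$ is differentiable, then $R=0$. Suppose that $R(w)>0$, that $w$ is nonresonant, and that the center is $\mathbb F^\star$. The map $\varepsilon\mapsto\rho_\varepsilon(w)$ is concave, so its one-sided derivatives are asymptotic to $\gamma R(w)\varepsilon^{\gamma-1}$. The shadow price of robustness therefore diverges as $\varepsilon\to0$. With clean data it is bounded by a Lipschitz constant.

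### 3.3 Optimal Values and Selected Decisions

**Corollary 3.1** (Exact Rate and Selection). *Fix $c$, and suppose that the set $\mathcal W^*$ of maximizers for $g^*_{SO}(c)$ consists of nonresonant points of $\mathbb R^n_{++}$. Then*
$$
g^*_{SO}(c)-g^*_{\rm noise}(\varepsilon;c)=\Big(\min_{\mathcal W^*}R+o(1)\Big)\varepsilon^\gamma .
$$
*Every accumulation point of robust optimal decisions belongs to $\mathcal W^*$ and minimizes $R$ there.*

*Proof.* See Appendix A.1. ∎

**Remark 3.2** (Empirical Centers). Let $n\ge3$, and let $\widehat{\mathbb F}^\star$ be the empirical distribution of $N$ i.i.d. noisy samples. Since $\mathbb F^\star$ has a finite second moment, $\mathbb E\,d(\widehat{\mathbb F}^\star,\mathbb F^\star)\le CN^{-1/n}$ (Fournier and Guillin, 2015, Theorem 1). Hence (1) holds in probability whenever $\varepsilon_N\to0$ and $N^{1/n}\varepsilon_N\to\infty$. Passing to almost surely convergent subsequences shows that our limits then hold in probability.

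This includes the radii $\varepsilon_N=(\log(c_1/\beta_N)/(c_2N))^{1/n}$ in the consistency theorem of Hsieh and Gan (2025). With uniform noise in every coordinate, $\beta_N=N^{-2}$ and $\min_{\mathcal W^*}R>0$, their robust value converges at the exact rate
$$
(\log N/N)^{2/(n(n+2))}.
$$

### 3.4 Resonance at the Equal Split

Nonresonance cannot be dropped from Theorem 3.1$(iii)$.

**Proposition 3.2** (Surcharge on the Equal Split). *Let every $E_i$ be uniform on $[-\sigma,\sigma]$, and let $w=\mathbf 1/n$. Suppose that $\langle w,x_0\rangle\in\mathcal K$ for an interior point $x_0$ of $\mathfrak X$ with $f(x_0)>0$. There is a constant $C$, independent of $\sigma$, such that for all small $\sigma$,*
$$
\liminf_{\varepsilon\to0}\varepsilon^{-\gamma}\rho_\varepsilon(w)\ge C^{-1}\sigma^{-(n-1)\gamma}R(w).
$$

*Proof.* See Appendix A.1. ∎

**Remark 3.3.** Since $R$ is continuous, for small $\sigma$ the normalized penalty at the equal split is much larger than its limit at nearby nonresonant allocations. A symmetric dual norm, in contrast, attains its minimum over the simplex at the equal split.

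## 4 Effect of Ambiguity on the Allocation

Let $\mathcal W=\{w\ge0:\sum_iw_i=1\}$. Adding a constant to all costs does not affect decisions, so we take $c\in\mathcal T:=\{c:\sum_ic_i=0\}$. Gradients and Hessians are taken along $\mathcal T$. Let $w_\varepsilon(c)$ be a robust optimal allocation; the proof below shows that it is unique for almost every $c$.

Let $\mathcal O$ be a relatively open subset of $\mathcal W\cap\mathbb R^n_{++}$ on which $V$ is $C^2$ with negative definite Hessian. By concavity, each $w\in\mathcal O$ is the unique maximizer for $g^*_{SO}(c)$ at $c=\nabla V(w)$. Thus $\nabla V$ is a $C^1$ diffeomorphism from $\mathcal O$ onto an open set of costs. We denote its inverse by $w_0(c)$.

**Theorem 4.1** (Average Displacement). *Suppose that $R$ is $C^1$ on $\mathcal O$ and that almost every point of $\mathcal O$ is nonresonant. Let $c$ be random, with a $C^1$ density compactly supported in $\nabla V(\mathcal O)$. Then $w_\varepsilon\to w_0$ uniformly on this support, and*
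$$
\mathbb E_c[w_\varepsilon(c)-w_0(c)]=\varepsilon^\gamma\,\mathbb E_c\big[(\nabla^2V)^{-1}\nabla R\,\big(w_0(c)\big)\big]+o(\varepsilon^\gamma).
$$

*Proof.* See Appendix A.2. ∎

**Remark 4.1.** The planner knows $c$ when deciding. The expectation averages over problem instances, which may lie in an arbitrarily small fixed neighborhood of a given one. Corollary 3.1 and Theorem 4.1 are noisy-data counterparts of Theorems 2 and 5 of Bartl et al. (2021). Their expansion of the optimizer, for smooth objectives, holds for each instance; ours is proved only in this averaged form.

## 5 Illustrative Example

Consider statistically identical users, with $X=\tau\mathbf 1+Y$ supported in the interior of $\mathfrak X$, where $Y$ has a continuous, spherically symmetric density. Output is useful up to a demand $\tau$, so $U(t)=\min\{t,\tau\}$. The noise coordinates are i.i.d. of order $m_1\ge1$, so $m=nm_1$. Users differ only in their costs. On the simplex, $\langle w,X\rangle$ has the law of $\tau+\|w\|_2Y_1$, and therefore
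$$
V(w)=\tau-\mathbb E[(Y_1)_+]\,\|w\|_2,\qquad R(w)=C_0\Big(\|w\|_*\,\|w\|_2^{-m/2}\prod_{i=1}^nw_i^{m_1}\Big)^\gamma\tag{4}
$$
for a constant $C_0>0$. The *clean model* is the same problem with $E=0$.

Let $L_k(w)$ be the sum of the $k$ largest shares. Raising all of $L_1,\dots,L_{n-1}$ makes an allocation less equal in the Lorenz order.

**Theorem 5.1** (Noise Reverses the Equalizing Effect). *For the Euclidean transport cost, let $\mathcal O=\{w\in\mathcal W:w_1>\dots>w_n>0\}$. For the $\ell_1$ cost, require in addition that $nw_1>1+\frac{2(n-1)}{3m}$. Let $c$ be as in Theorem 4.1. For all small $\varepsilon$ and every $k=1,\dots,n-1$,*

$(i)$ *in the clean model, $\mathbb E_c[L_k(w_\varepsilon(c))]<\mathbb E_c[L_k(w_0(c))]$, with a gap of order $\varepsilon$;*

$(ii)$ *in the noisy model, $\mathbb E_c[L_k(w_\varepsilon(c))]>\mathbb E_c[L_k(w_0(c))]$, with a gap of order $\varepsilon^\gamma$.*

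*Proof.* See Appendix A.3. ∎

**Remark 5.1.** The extra condition for the $\ell_1$ cost holds once the largest share is $5/3$ times the equal share. Some such condition is needed, because near the equal split the factor $\|w\|_\infty$ dominates $\nabla R$. The theorem does not conflict with the experiments of Hsieh and Gan (2025), which use smooth separable utilities and the program discussed in Remark 2.1.

*A Choice Between Two Allocations.* For a finite menu, the reversal needs no averaging. Take three users, Laplace noise and the $\ell_1$ cost, so that $\gamma=1/4$. Compare the balanced allocation $w'=(0.5,0.3,0.2)$ with the lopsided allocation $w''=(0.8,0.15,0.05)$. The ratio $\rho_\varepsilon(w')/\rho_\varepsilon(w'')$ tends to $0.625$ in the clean model and, by (4), to about $2.45$ in the noisy model. Suppose that the costs make the two allocations equally good under $\mathbb F$. Then, for all small $\varepsilon$, the clean model chooses $w'$ and the noisy model chooses $w''$.

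## 6 Conclusion

We have computed the leading penalty imposed by the inverse image of a Wasserstein ball. For utilities with kinks, it has order $\varepsilon^{2/(m+2)}$ and increases with a weighted Nash product of the shares. Enlarging the radius is therefore not a reliable way to obtain equity from noisy data, and it can increase inequality even among statistically identical users.

Three questions remain open. One is the exact limit at resonant decisions. Another is whether Theorem 4.1 holds for each cost vector. The third is the form of the penalty for noise outside our two types, such as Gaussian or truncated Gaussian noise.

## References

Bartl, D., Drapeau, S., Obłój, J., and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, 477. Numbering follows arXiv:2006.12022.

Carneiro, E., Littmann, F., and Vaaler, J. D. (2013). Gaussian subordination for the Beurling–Selberg extremal problem. *Transactions of the AMS*, 365.

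Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19.

Farokhi, F. (2023). Distributionally-robust optimization with noisy data for discrete uncertainties using total variation distance. arXiv:2302.07454.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162.

Gao, R., Chen, X., and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 72.

Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Mathematica Scandinavica*, 2.

Hsieh, C.-H. and Gan, R. (2025). Is noisy data a blessing in disguise? A distributionally robust optimization perspective. arXiv:2509.01076.

Littmann, F. (2006). Entire majorants via Euler–Maclaurin summation. *Transactions of the AMS*, 358.

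Liu, P. and Liu, Y. (2026). Portfolio diversification and concentration under dependence uncertainty: A majorization approach. arXiv:2609.04496.

Liu, Y., Wang, Q., and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 171.

Pflug, G. C., Pichler, A., and Wozabal, D. (2012). The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance*, 36.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Annals of Statistics*, 52. Numbering follows arXiv:2309.15300.

Sauldubois, N. (2026). Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.

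van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. *Statistica Neerlandica*, 65.

Van Parys, B. P. G. (2024). Efficient data-driven optimization with noisy data. arXiv:2102.04363.

## A Technical Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** Call $q$ *admissible* if it is continuous, nonnegative and compactly supported, and $g(t):=q(t)+t_+$ has a bounded derivative of order $m+1$. For smooth $H$, integration by parts gives
$$
H^{(m-1)}(0)=-\int qH^{(m+1)}+(-1)^{m+1}\int g^{(m+1)}H .
$$
Suppose that $\operatorname{supp}q\subset(-r,r)$, and apply this identity to $\delta q(\cdot/\delta)$. If $H^{(m+1)}\ge-p$ on $(-r\delta,r\delta)$, we obtain
$$
H^{(m-1)}(0)\le p\,\delta^2\int q+\delta^{-m}\|g^{(m+1)}\|_\infty\int_{-r\delta}^{r\delta}|H|.\tag{5}
$$
By mollification and translation, (5) extends to the functions $H$ in the lemma.

Convolving $t_+$ with an even mollifier and subtracting $t_+$ gives an admissible $q$. Hence $\kappa_m<\infty$. Small multiples of a suitable test function show that $\kappa_m>0$. It remains to find an admissible $q$ with $\int q\le(1-\gamma)\kappa_m$ and $\|g^{(m+1)}\|_\infty\le\gamma\kappa_m+\eta$.

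For nonzero $\phi\in C_c^\infty$, let $M:=\sup(-\phi^{(m+1)})>0$ and $\delta^{m+2}:=\|\phi\|_{L^1}/M$. Then $\phi(\delta\,\cdot)/(M\delta^{m+1})$ is feasible in (2), so
$$
\phi^{(m-1)}(0)\le\kappa_mM^{1-\gamma}\|\phi\|_{L^1}^\gamma\le(1-\gamma)\kappa_mM+\gamma\kappa_m\|\phi\|_{L^1}.\tag{6}
$$
Thus the linear functional $(-\phi^{(m+1)},\phi)\mapsto\phi^{(m-1)}(0)$, defined on a subspace of $C_0(\mathbb R)\times L^1(\mathbb R)$, is dominated by the sublinear functional
$$
(h_1,h_2)\mapsto(1-\gamma)\kappa_m\sup h_1+\gamma\kappa_m\|h_2\|_{L^1}.
$$
The Hahn–Banach and Riesz theorems give a nonnegative measure $q_0$ of mass at most $(1-\gamma)\kappa_m$, and a function $\zeta$ with $\|\zeta\|_\infty\le\gamma\kappa_m$, such that
$$
\phi^{(m-1)}(0)=-\int\phi^{(m+1)}dq_0+\int\zeta\phi\qquad\text{for all }\phi\in C_c^\infty .
$$
The left side equals $\int t_+\phi^{(m+1)}$, so $(q_0+t_+)^{(m+1)}=(-1)^{m+1}\zeta$. In particular, $q_0$ is a continuous integrable function whose derivative of order $m+1$ is bounded away from the origin. Taylor's formula on unit intervals and the equivalence of norms on polynomials of degree at most $m$ show that $q_0,\dots,q_0^{(m)}$ are bounded on $\{|t|\ge1\}$.

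Let $0\le\theta\le1$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$. For large $r$, the function $q:=q_0\,\theta(\cdot/r)$ is admissible and $\int q\le(1-\gamma)\kappa_m$. By the Leibniz rule, $\|g^{(m+1)}\|_\infty\le\gamma\kappa_m+O(1/r)$. This completes the proof. ∎

**Proof of Proposition 3.1.** We use a known extremal function: there is a real entire function $G$ of exponential type at most $2\pi$ with $G(t)\ge|t|$ on $\mathbb R$ and $\int(G-|t|)=1/12$; see Littmann (2006) and Carneiro et al. (2013).

Put $g=(G+t)/2$ and $q=g-t_+\ge0$, so that $\int q=1/24$. The Fourier transform of $g''$ is $1-\xi^2\hat q(\xi)$, and it vanishes outside $[-2\pi,2\pi]$ by the Paley–Wiener theorem. Hence $\|g^{(m+1)}\|_\infty\le C(2\pi)^m$. For $H\in C_c^\infty$, inequality (5) holds for this $q$ with $r=\infty$. It gives $\kappa_m\le\delta^2/24+C(2\pi/\delta)^m$. Letting $m\to\infty$ and then $\delta\downarrow2\pi$ yields $\limsup\kappa_m\le\pi^2/6$.

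Conversely, fix a smooth $1$-periodic $\omega\ge0$ of mean one. Let $\Phi$ be the periodic function of mean zero with $\Phi^{(m+1)}=\omega-1$. Its Fourier series gives
$$
\|\Phi^{(m+1-j)}\|_\infty\le C_\omega(2\pi)^{-j}\quad(0\le j\le m+1),\qquad \Phi^{(m-1)}(0)=-\sum_{k\ne0}\frac{\hat\omega(k)}{(2\pi k)^2}=:s_\omega .
$$
As $\omega$ concentrates at $1/2$, we have $\hat\omega(k)\to(-1)^k$ and $s_\omega\to1/24$.

Convolve the indicator of $[-2,2]$ with $m+1$ copies of a mollifier rescaled to radius $1/(m+1)$. The resulting function $\theta$ equals one on $[-1,1]$, vanishes outside $[-3,3]$, and satisfies $|\theta^{(j)}|\le(Cm)^j$ for $j\le m+1$. For $\phi:=\Phi\,\theta(\cdot/m^3)$, we then have
$$
\phi^{(m-1)}(0)=s_\omega,\qquad\phi^{(m+1)}\ge-1-O(1/m),\qquad\|\phi\|_{L^1}\le6C_\omega m^3(2\pi)^{-m-1},
$$
where the middle bound follows from the Leibniz rule. The first inequality in (6) now gives $\liminf\kappa_m\ge(2\pi)^2s_\omega$. Let $s_\omega\to1/24$. ∎

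**Proof of Theorem 3.1.** By (1) and the triangle inequality, the ambiguity set lies between two sets centered at $\mathbb F^\star$ with radii $(1\pm o(1))\varepsilon$. We may therefore assume that $\nu_\varepsilon=\mathbb F^\star$, and then $\rho_\varepsilon\ge0$.

All decisions below range over a fixed compact subset of $\mathbb R^n_{++}$, and all estimates are uniform over it. In parts $(ii)$ and $(iii)$, the constructions are made at $w_\varepsilon$. We suppress the subscript, since replacing $w_\varepsilon$ by its limit changes each continuous coefficient by $o(1)$.

*Step 1: The loss in utility.* Choose $L$ with $|\langle w,x\rangle|<L$ for all these decisions and all $x\in\mathfrak X$. Let $\mu$ be the finite nonnegative measure $-U''$ on $(-L,L)$, so that $\mu(\{\tau\})=a_\tau$. For $\mathbb G$ in the ambiguity set, define
$$
v(t):=\int(t-\langle w,x\rangle)_+\,d(\mathbb G-\mathbb F)(x).
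$$
The function $v$ is continuous, vanishes for $t\le-L$, and satisfies $v''\ge-p_w$ because $\mathbb G\ge0$. Its derivative $v'$ is the difference of the distribution functions of $\langle w,X\rangle$ under $\mathbb G$ and $\mathbb F$, and is supported in $(-L,L)$.

Let $K_i$ be the law of $w_iE_i$, and put $J:=v'*K_1*\dots*K_n$. This is the corresponding difference for $\langle w,X^\star\rangle$. On the line, the Wasserstein distance is the $L^1$ distance between distribution functions. Since $\langle w,\cdot\rangle$ is $\|w\|_*$-Lipschitz,
$$
\|J\|_{L^1}\le\|w\|_*\,\varepsilon.\tag{7}
$$
For $|s|<L$, we have $U(s)=U(L)-U'(L-)(L-s)-\int(t-s)_+\,d\mu(t)$. Moreover, $v(L)=\int v'=\int J=O(\varepsilon)$. Therefore
$$
\mathbb E^{\mathbb F}[U(\langle w,X\rangle)]-\mathbb E^{\mathbb G}[U(\langle w,X\rangle)]=\int v\,d\mu+O(\varepsilon).\tag{8}
$$

*Step 2: Inverting the noise.* For $i\in B$, let $b_i=\sigma_iw_i$, so that $K_i'=(\delta_{-b_i}-\delta_{b_i})/(2b_i)$. For a positive integer $M_i$, define
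$$
S_i:=b_i\sum_{l\text{ odd},\ |l|<2M_i}\operatorname{sgn}(l)\,\delta_{lb_i}.
$$
The convolution $S_i*K_i'$ telescopes to $\delta_0-\frac12(\delta_{2M_ib_i}+\delta_{-2M_ib_i})$. Choose the $M_i$ to increase so fast that, for all decisions considered, every nonempty sum $\sum\pm2M_ib_i$ over distinct indices exceeds $2L+1$ in absolute value. Let $S$ be the convolution of the $S_i$, with $S=\delta_0$ if $B$ is empty.

For $i\notin B$, we have $P_i(w_i\,d/dt)K_i=\delta_0$. Write
$$
Q(s):=s^{|B|}\prod_{i\notin B}P_i(w_is)=\sum_{j=0}^mQ_js^j .
$$
Then $Q(d/dt)(S*J)$ equals $v'$ plus multiples of translates of $v'$ by more than $2L+1$. Hence it equals $v'$ on $\mathcal I:=(-L-1,L+1)$.

Let $\mathsf I$ denote integration from $-L-1$, and put $H_0:=\sum_jQ_j\mathsf I^{m-j}(S*J)$. On $\mathcal I$ we have $H_0^{(m)}=v'$, and (7) gives $H_0=Q_m\,S*J+O(\varepsilon)$ uniformly. The difference $H_0^{(m-1)}-v$ is a constant $h$. On $(-L-1,-L)$, where $v=0$, the function $H_0$ is a polynomial of degree less than $m$ with $L^1$ norm $O(\varepsilon)$. Thus $h=O(\varepsilon)$.

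Set $H:=H_0-ht^{m-1}/(m-1)!$. Since $|Q_m|\prod_{i\in B}b_i=\Pi(w)$, we obtain on $\mathcal I$
$$
H^{(m-1)}=v,\qquad |H(t)|\le\Pi(w)\sum_{z\in Z}|J(t-\langle w,z\rangle)|+C\varepsilon.\tag{9}
$$
Here $Z$ is the finite set of vectors with $z_i=l_i\sigma_i$, $l_i$ odd and $|l_i|<2M_i$ for $i\in B$, and $z_i=0$ otherwise. Differences of elements of $Z$ belong to $\Lambda$. By (7) and (9), $\|H\|_{L^1(\mathcal I)}\le C\varepsilon$.

*Step 3: Upper bounds.* Let $r_1$ be given by Lemma 3.1 for $\eta=1$. Apply that lemma with $p=\sup p_w$, and integrate in $t$ against a measure $0\le\mu'\le\mu$. For $r_1\delta\le1$, Fubini's theorem gives
$$
\int v\,d\mu'\le C\delta^2+C\varepsilon\,\delta^{-m}\sup_t\mu'\big((t-r_1\delta,t+r_1\delta)\big).\tag{10}
$$
Taking $\mu'=\mu$ and $\delta^{m+2}=\varepsilon$, and using (8), proves part $(i)$.

Now suppose that the limiting decision is nonresonant, and fix $\eta,s>0$. Let $\mathcal K_0$ be the finite set of kinks in $(-L,L)$ with $a_\tau\ge\eta$, and let $\mu'$ be $\mu$ with these atoms removed. All sufficiently short intervals have $\mu'$-measure at most $2\eta$. Taking $\delta^{m+2}=\eta\varepsilon$ in (10) gives
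$$
\int v\,d\mu'\le C(\eta\varepsilon)^\gamma
$$
for small $\varepsilon$, with $C$ independent of $\eta$.

For the removed atoms, take instead $\delta=s\varepsilon^{1/(m+2)}$ and $\delta_\tau=a_\tau^{1/m}\delta$. Apply Lemma 3.1 at each $\tau\in\mathcal K_0$ with width $\delta_\tau$, multiply by $a_\tau$, and sum. By continuity of $p_w$,
$$
\sum_{\tau\in\mathcal K_0}a_\tau v(\tau)\le(1-\gamma)\kappa_m\big(A(w)+o(1)\big)\delta^2+(\gamma\kappa_m+\eta)\,\delta^{-m}\sum_{\tau\in\mathcal K_0}\int_{|t-\tau|<r\delta_\tau}|H|.
$$
By nonresonance, the points $\tau-\langle w,z\rangle$ with $(\tau,z)\in\mathcal K_0\times Z$ have distinct limits. The intervals of radius $r\delta_\tau$ around them are therefore disjoint for small $\varepsilon$. By (7) and (9), the last sum is at most $(\|w\|_*\Pi(w)+o(1))\varepsilon$. These bounds are uniform in $\mathbb G$, so (8) yields
$$
\limsup\varepsilon^{-\gamma}\rho_\varepsilon\le(1-\gamma)\kappa_mA(w)s^2+(\gamma\kappa_m+\eta)s^{-m}\|w\|_*\Pi(w)+C\eta^\gamma .
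$$
Let $\eta\to0$. Then choose $s^{m+2}=\|w\|_*\Pi(w)/A(w)$, or let $s\to\infty$ if $A(w)=0$. The right side becomes $R(w)$. It remains to prove part $(ii)$.

*Step 4: A nearly worst distribution.* We may assume that $A(w)>0$. Fix a finite set $\mathcal K_0$ of kinks in $(-L,L)$, and a function $\phi$ feasible in (2) with $\phi^{(m-1)}(0)>0$. Fix also a smooth $\chi\ge0$, compactly supported in the interior of $\mathfrak X$, with $\chi<f$ on $\operatorname{supp}\chi$. Let $\chi_w$ be the smooth density of the image of $\chi\,dx$ under $\langle w,\cdot\rangle$. We make these choices so that
$$
A_\chi:=\sum_{\tau\in\mathcal K_0}a_\tau^{1+2/m}\chi_w(\tau)>0 .
$$
For small $\delta$, with $\delta_\tau=a_\tau^{1/m}\delta$, define
$$
\Psi(x):=\chi(x)\sum_{\tau\in\mathcal K_0}\delta_\tau^{m+1}\phi\Big(\frac{\langle w,x\rangle-\tau}{\delta_\tau}\Big),\qquad \mathcal P:=\prod_{i\in B}(\sigma_i\partial_i)\prod_{i\notin B}P_i(\partial_i).
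$$
The operator $\mathcal P$ has order $m$, and its top-order term evaluated at $w$ is $\pm\Pi(w)$. Choose $e$ with $\|e\|=1$ and $\langle w,e\rangle=\|w\|_*$. With the same sign, set
$$
\Delta:=\pm\frac{\partial_e\mathcal P\Psi}{\|w\|_*\Pi(w)}=\chi\sum_{\tau\in\mathcal K_0}\phi^{(m+1)}\Big(\frac{\langle w,\cdot\rangle-\tau}{\delta_\tau}\Big)+O(\delta).
$$
The function $\Delta$ has integral zero and is supported in $\operatorname{supp}\chi$. For small $\delta$ the summands have disjoint supports, so $\Delta\ge-\chi-O(\delta)$. Since $f-\chi$ has a positive minimum on $\operatorname{supp}\chi$, the function $f+\Delta$ is the density of some $\mathbb G\in\mathcal M(\mathfrak X)$.

We next bound the transport cost. The signed measure $\alpha:=\mathcal P\mathbb F_E$ is the product of $\frac12(\delta_{-\sigma_i}-\delta_{\sigma_i})$ for $i\in B$ and $\delta_0$ for $i\notin B$. Its total variation is one, and $\Delta*\mathbb F_E=\pm\partial_e(\Psi*\alpha)/(\|w\|_*\Pi(w))$. Kantorovich–Rubinstein duality and integration by parts give
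$$
d(T_{\mathbb O}\mathbb G,\mathbb F^\star)\le\frac{\|\Psi*\alpha\|_{L^1}}{\|w\|_*\Pi(w)}\le\frac{\|\Psi\|_{L^1}}{\|w\|_*\Pi(w)}\le\frac{(A_\chi+o(1))\,\delta^{m+2}}{\|w\|_*\Pi(w)}.\tag{11}
$$

To compute the loss, note that the image of $\Psi\,dx$ under $\langle w,\cdot\rangle$ has density
$$
\psi(t)=\chi_w(t)\sum_{\tau\in\mathcal K_0}\delta_\tau^{m+1}\phi\big((t-\tau)/\delta_\tau\big).
$$
Taking images turns $\partial_i$ into $w_i\,d/dt$. Hence the image of $\Delta\,dx$ has density $\psi^{(m+1)}$ plus a linear combination, with bounded coefficients, of $\psi',\dots,\psi^{(m)}$. For $2\le j\le m$, we have $-\int U\psi^{(j)}=\int\psi^{(j-2)}d\mu=O(\delta^3)$. Also $-\int U\psi'=\int U'\psi=O(\delta^{m+2})$. The loss in expected utility is therefore
$$
\int\psi^{(m-1)}d\mu+O(\delta^3)=\phi^{(m-1)}(0)\sum_{\tau\in\mathcal K_0}\mu(\{\tau\})\,\chi_w(\tau)\,\delta_\tau^2+o(\delta^2).\tag{12}
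$$
Here we used that $\psi^{(m-1)}=O(\delta^2)$ and that the $\mu$-measure of a shrinking punctured neighborhood of $\tau$ tends to zero. The sum in (12) equals $A_\chi\delta^2$.

Fix $\eta\in(0,1)$ and take $\delta^{m+2}=(1-\eta)\varepsilon\|w\|_*\Pi(w)/A_\chi$. By (11), $\mathbb G$ is feasible for small $\varepsilon$. Using (12) and then letting $\eta\to0$, we find
$$
\liminf\varepsilon^{-\gamma}\rho_\varepsilon\ge\phi^{(m-1)}(0)\,A_\chi^{1-\gamma}\big(\|w\|_*\Pi(w)\big)^\gamma.\tag{13}
$$
Cutting off and mollifying $(f-1/j)_+$ produces allowed functions $\chi$ that converge to $f$ pointwise in the interior of $\mathfrak X$ as $j\to\infty$. Along them, $\chi_w(\tau)\to p_w(\tau)$ by dominated convergence. Finally, let $\mathcal K_0$ exhaust the kinks in $(-L,L)$ and let $\phi^{(m-1)}(0)\to\kappa_m$. This proves part $(ii)$ and, with Step 3, part $(iii)$. ∎

**Proof of Corollary 3.1.** Write $D_\varepsilon:=g^*_{SO}(c)-g^*_{\rm noise}(\varepsilon;c)$. Let $w^*$ minimize $R$ on the compact set $\mathcal W^*$, and let $w_\varepsilon$ be a robust optimal decision. The optimality of these two decisions gives
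$$
\rho_\varepsilon(w_\varepsilon)\le D_\varepsilon\le\rho_\varepsilon(w^*)=(R(w^*)+o(1))\varepsilon^\gamma.\tag{14}
$$
For small $\varepsilon$ the ambiguity set contains $\mathbb F$, so $V(w_\varepsilon)-\langle c,w_\varepsilon\rangle\ge g^*_{SO}(c)-D_\varepsilon$. Thus every accumulation point $\bar w$ lies in $\mathcal W^*$. Along a subsequence converging to $\bar w$, Theorem 3.1$(ii)$ gives $\liminf\varepsilon^{-\gamma}D_\varepsilon\ge R(\bar w)\ge R(w^*)$. Comparing with (14) and using the compactness of $\mathcal W$ proves both assertions. ∎

**Proof of Proposition 3.2.** As before, we may center the ambiguity set at $\mathbb F^\star$. Let $\tau=\langle w,x_0\rangle$. Choose a cube centered at $x_0$, in the interior of $\mathfrak X$, on which $f\ge2f_0>0$. Fix a smooth $0\le\theta\le1$ supported in $(-1,1)^n$ with $\theta(0)=1$. Construct $\Psi$ and $\Delta$ as in Step 4, with a fixed $\phi$, with $\mathcal K_0=\{\tau\}$, and with $\chi(x)=f_0\,\theta((x-x_0)/\sigma)$. Then $A_\chi$ is a positive constant times $\sigma^{n-1}$.

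Replace $\Delta$ by
$$
\widetilde\Delta(x):=\sum_{l\in\{-M,\dots,M\}^n}\Delta(x-2\sigma l),
$$
where $M$ is of order $1/\sigma$ and all the translates are supported in the cube. Their supports are disjoint, so $f+\widetilde\Delta$ is a probability density for small $\delta$. In each coordinate,
$$
\tfrac12(\delta_{-\sigma}-\delta_\sigma)*\sum_{l=-M}^M\delta_{2\sigma l}=\tfrac12\big(\delta_{-(2M+1)\sigma}-\delta_{(2M+1)\sigma}\big),
$$
which again has total variation one. The whole array therefore satisfies the final bound in (11), just as a single copy does.

By (12), applied to a translate of $U$, the copy with index $l$ causes the loss
$$
\phi^{(m-1)}(0)\,\mu(\{\tau+2\sigma\langle w,l\rangle\})\,\chi_w(\tau)\,\delta_\tau^2+o(\delta^2).
$$
Every leading term is nonnegative, and at least $C^{-1}\sigma^{1-n}$ indices satisfy $\sum_il_i=0$. The right side of (13) may thus be multiplied by $C^{-1}\sigma^{1-n}$. Since $\sigma^{1-n}\sigma^{(n-1)(1-\gamma)}=\sigma^{-(n-1)\gamma}$ and $A(w)$ does not depend on $\sigma$, the claim follows from (3). ∎

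### A.2 Proofs in Section 4

**Proof of Theorem 4.1.** Let $\pi$ be the density of $c$, and write $D_\varepsilon(c):=g^*_{SO}(c)-g^*_{\rm noise}(\varepsilon;c)$. On $\operatorname{supp}\pi$, Theorem 3.1$(i)$ gives
$$
0\le D_\varepsilon(c)\le\rho_\varepsilon(w_0(c))\le C\varepsilon^\gamma.
$$
Hence $w_\varepsilon(c)$ is $C\varepsilon^\gamma$-optimal for $g^*_{SO}(c)$. If $c_\varepsilon\to c$ in $\operatorname{supp}\pi$, every accumulation point of $w_\varepsilon(c_\varepsilon)$ is therefore the unique maximizer $w_0(c)$. This proves uniform convergence.

Since $w_0$ is a diffeomorphism, $w_0(c)$ is nonresonant for almost every $c$. For such $c$, Corollary 3.1 gives $\varepsilon^{-\gamma}D_\varepsilon(c)\to R(w_0(c))$.

The function $g^*_{\rm noise}(\varepsilon;\cdot)$ is convex and Lipschitz on $\mathcal T$, and $\mathbf 1/n-w_\varepsilon(c)$ is a subgradient at $c$. Thus $w_\varepsilon(c)$ is unique almost everywhere. The same argument applies to $g^*_{SO}$, so $\nabla D_\varepsilon=w_\varepsilon-w_0$ almost everywhere. Integration by parts and dominated convergence give
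$$
\varepsilon^{-\gamma}\int(w_\varepsilon-w_0)\,\pi\,dc=-\int\varepsilon^{-\gamma}D_\varepsilon\,\nabla\pi\,dc\ \longrightarrow\ -\int(R\circ w_0)\,\nabla\pi\,dc=\int\nabla(R\circ w_0)\,\pi\,dc .
$$
The derivative of $w_0$ is the symmetric operator $(\nabla^2V)^{-1}$, and the chain rule completes the proof. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** We first check that the expansion of Theorem 4.1 applies to both models. In the noisy model there is a single kink. The resonant decisions then lie in countably many hyperplanes through the origin, and so form a null subset of the simplex. By (4), $R$ is smooth on $\mathcal O$.

In the clean model centered at $\mathbb F$, Kantorovich–Rubinstein duality gives $\rho_\varepsilon(w)\le\varepsilon\|w\|_*$. The set $\{\langle w,x\rangle<\tau\}$ has mass $1/2$. Translating this mass by $-2\varepsilon e$, with $e$ as in Step 4, attains the bound for small $\varepsilon$. Under (1), it follows that $\rho_\varepsilon(w)=(1+o(1))\varepsilon\|w\|_*$ uniformly on the simplex. The proofs of Corollary 3.1 and Theorem 4.1 now apply with $\gamma=1$ and $R(w)=\|w\|_*$.

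Let $w\in\mathcal O$ and $u=w-\mathbf 1/n$. On $\mathcal T$, the operator $-\nabla^2V(w)$ is a positive multiple of $I-uu^\top/\|w\|_2^2$. Since $\|w\|_2^2-\|u\|_2^2=1/n$, the latter is positive definite, with inverse $I+nuu^\top$. Thus $(\nabla^2V)^{-1}\nabla R$ is a positive multiple of
$$
\xi+n\langle u,\xi\rangle u,\qquad\text{where }\xi:=-\gamma^{-1}\nabla\log R\in\mathcal T.\tag{15}
$$

Call a vector in $\mathcal T$ *top-heavy* if its first $n-1$ partial sums are positive. Every strictly decreasing vector in $\mathcal T$ is top-heavy; in particular, $u$ is. If $\xi$ is top-heavy, summation by parts gives
$$
\langle u,\xi\rangle=\sum_{k<n}(u_k-u_{k+1})(\xi_1+\dots+\xi_k)>0,
$$
so the vector in (15) is top-heavy. The same implication holds with both signs reversed.

By uniform convergence, $w_\varepsilon(c)$ has the same ordering as $w_0(c)$ for small $\varepsilon$, so $L_k$ is the $k$-th partial sum at both points. By Theorem 4.1, it suffices to show that $-\xi$ is top-heavy in the clean model and that $\xi$ is top-heavy in the noisy model.

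In the clean model, $-\xi$ is a positive multiple of $u$ for the Euclidean cost, and of $(1,0,\dots,0)-\mathbf 1/n$ for the $\ell_1$ cost. Both vectors are top-heavy, which proves part $(i)$.

In the noisy model, (4) shows that $\xi$ is the projection onto $\mathcal T$ of the vector with entries
$$
\frac m2\,\frac{w_i}{\|w\|_2^2}-\frac{m_1}{w_i}-\frac{\partial}{\partial w_i}\log\|w\|_* .
$$
For the Euclidean cost these entries equal $(\frac m2-1)w_i/\|w\|_2^2-m_1/w_i$. They decrease strictly in $i$ because $m\ge2$, so $\xi$ is top-heavy.

For the $\ell_1$ cost, $\|w\|_*=w_1$, and hence $\xi_2>\dots>\xi_n$. The partial sums of $\xi$ are then concave in $k\in\{1,\dots,n\}$ and vanish at $k=n$. It is therefore enough to show that $\xi_1>0$. Using $\|w\|_2^2\le w_1$ and $\frac1n\sum_i1/w_i\ge n$, we obtain
$$
w_1\xi_1=\frac{m_1w_1(nw_1-1)}{2\|w\|_2^2}+m_1\Big(\frac{w_1}n\sum_{i=1}^n\frac1{w_i}-1\Big)-\frac{n-1}n\ \ge\ \frac{3m_1}2(nw_1-1)-\frac{n-1}n .
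$$
The right side is positive by the definition of $\mathcal O$. This proves part $(ii)$. ∎
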